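\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pq}{\mathbb{P}}

\begin{document}

\begin{frontmatter}

\title{Sharp bounds for transport along combs with fractally distributed spines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study diffusion on a comb whose identical fingers, representing dendritic spines, are attached at fixed points with stationary gaps. The particle starts at a spine. We prove a box-counting formula that gives the averaged mean square displacement within numerical factors, for every such arrangement and at all times. Suppose that the spines have mass and box dimension $\nu\in(0,1)$, that transport inside them has exponent $\gamma$, and that $\gamma+\nu>1$. Then the exponent $(3-\gamma-\nu)/2$, obtained by M\'endez and Iomin from a truncated L\'evy flight, is exact. This agreement cannot be extended. The L\'evy index is $1+\nu$ instead of $(3+\nu)/2$, no other positive moment has the predicted exponent, and the rescaled distribution does not converge to the propagator of a fractional Fokker--Planck equation. For almost every individual starting spine the exponent is the smaller number $(2-\gamma)/(1+\nu)$. For long finite fingers on the same sets we obtain transient superdiffusion with exponent $(3-\nu)/2$, in agreement with the value $1.18$ observed in simulations of the Cantor comb.
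\end{abstract}

\end{frontmatter}

\section{Introduction}

The dendrites of many neurons carry thousands of spines, each joined to the shaft by a narrow neck \cite{yuste}. A molecule that enters a spine stops advancing along the dendrite until it finds the way out. Experiments with inert tracers show that this trapping makes the mean square displacement (MSD) grow more slowly than time, and that the effect depends on how densely the spines are placed \cite{sant06,sant11}. A natural description is the comb \cite{WH}, with the backbone as the shaft and the fingers as the spines. M\'endez and Iomin \cite{MI} considered fingers with an internal transport exponent $\gamma$, placed on a set of dimension $\nu$. Following Ref.~\cite{Iomin}, they replaced this set by the Fourier multiplier $|k|^{1-\nu}$ and arrived at a fractional Fokker--Planck equation (FFPE) with L\'evy index $(3+\nu)/2$. Its second moment is infinite, and a cutoff imposed at $|x|=t$ gave an MSD proportional to $t^{(3-\gamma-\nu)/2}$. Fractional moments and more general memory kernels were later studied in the same framework \cite{SIM}. Both the multiplier and the cutoff are phenomenological, so one may ask how much of this description holds on a comb with actual fingers at fixed positions.

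The closest work on this question is numerical. Plyukhin and Plyukhin \cite{PP} simulated the Cantor comb with ordinary fingers ($\gamma=1$) and confirmed the exponent $1-\nu/2$ for a randomly chosen starting finger. For finite fingers they found a long superdiffusive transient with exponent close to $1.18$, and left its theoretical description as an open problem. Rigorous work on combs and traps includes spectral dimensions and displacements for independent or regularly growing fingers \cite{DJW}, and scaling limits for independent traps \cite{BCCR}. For a chain with independent heavy-tailed resistances, the typical displacement exponent $1/(1+\nu)$ is classical \cite{ABSO,KK}. It is also known from L\'evy--Lorentz gases, where particles cross the gaps ballistically, that rare long gaps can control averaged moments and separate them from local ones \cite{BFK,VBCL,Zamparo}. That mechanism reappears below.

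In this paper we keep the individual spines, which we take to be identical and separated by a stationary sequence of gaps. No independence or self-similarity is needed for the main bounds. We first derive matching upper and lower bounds for the averaged MSD, Eq.~(\ref{boxmsd}). For fractal arrangements they prove the exponent of Ref.~\cite{MI} when $\gamma+\nu\ge1$, Eq.~(\ref{MIlaw}), and describe the transient of Ref.~\cite{PP}, Eq.~(\ref{finite}). For $\gamma+\nu>1$ we then show that the agreement with Ref.~\cite{MI} does not extend to the tail, to the other moments, or to a single starting spine, Eqs.~(\ref{tail})--(\ref{single}). Finally, we prove that no stationary arrangement of such spines has the FFPE of Ref.~\cite{MI} as its scaling limit, Eq.~(\ref{nogo}).

\section{Model I: Arbitrary arrangement of spines}

Let the necks be at the points $F=\{x_j\}_{j\in\mathbb Z}$, with $x_0=0$. We assume that the gaps $g_j=x_{j+1}-x_j\in[1,\infty)$ form a stationary sequence. The particle starts at $x_0$, and the diffusivity along the backbone is $1$. In the Laplace space, the density $p$ on the backbone and the total density $P$ obey
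\begin{equation}\label{model}
s\tilde p-\frac{\partial^2\tilde p}{\partial x^2}+\psi(s)\mu(x)\tilde p=\delta(x),\qquad
\tilde P=\Big[1+\frac{\psi(s)}{s}\mu(x)\Big]\tilde p ,
\end{equation}
where $\mu(x)=\sum_j\delta(x-x_j)$ and $\psi(s)\tilde p(x_j,s)/s$ is the content of the $j$th spine. The term $s\tilde p$ accounts for the volume of the shaft, which is neglected in Ref.~\cite{MI}. In a finger with the fractional flux of Ref.~\cite{MI}, the density decays as $\exp(-ys^{\gamma/2}/\sqrt{D_y})$. Integration over $y>0$ gives
\begin{equation}\label{power}
\psi(s)=\kappa s^{\alpha},\qquad \alpha=1-\gamma/2,\qquad \kappa=\sqrt{D_y},
\end{equation}
where we allow $0<\gamma<2$. An ordinary finger of length $L$ with a reflecting end has $\psi(s)=\sqrt s\tanh(L\sqrt s)$. In this section $\psi$ is the Laplace exponent of any nonzero subordinator $S$, that is, $\E e^{-sS(\lambda)}=e^{-\lambda\psi(s)}$. This includes both examples.

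We use the usual representation of trapping by a time change (see, e.g., Ref.~\cite{BCCR}). Let $B_u$ be a Brownian motion of variance $2u$, independent of $S$. Let $\Lambda^y_u$ be its occupation density at $y$, and put
\begin{equation}\label{clock}
\Lambda_u=\sum_{x\in F}\Lambda_u^{x},\qquad
\tau_t=\inf\{u:\ u+S(\Lambda_u)>t\},\qquad X_t=B_{\tau_t}.
\end{equation}
Thus $\tau_t\le t$ is the time spent on the backbone, and $\tau_t>u$ exactly when $u+S(\Lambda_u)<t$. If $T$ is an independent exponential time of rate $s$, then, given $B$, the probability of $\tau_T>u$ is $e^{-su-\psi(s)\Lambda_u}$. Hence $X_T$ is the position at which $B$ is killed at the rate $s\,du+\psi(s)\,d\Lambda_u$. By the Feynman--Kac formula its law is $s\tilde P$, so $X_t$ is the process described by Eq.~(\ref{model}).

The symbols $\Pq_y$ and $\E_y$ refer to the motion from $y$ in a fixed dendrite, and the index is omitted when $y=0$. The symbols $\Prob$ and $\av{\cdot}$ include the average over the gaps. For ergodic gaps this is the average over the starting spine in a single dendrite. We write $a\wedge b=\min(a,b)$, and $a\asymp b$ if $a/b$ lies between two positive constants.

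Given $F$ and $S$, the time $\tau_t$ is a bounded stopping time of $B$. Therefore $X$ is a continuous martingale and
\begin{equation}\label{wald}
\E X_t^2=2\E\tau_t\le 2t .
\end{equation}
Let $M_t=\max_{u\le\tau_t}|B_u|$ be the largest displacement up to time $t$. Doob's inequality gives
\[
\E[M_t^2\wedge r^2]\le \E\max_{u\le\tau_t\wedge r^2}B_u^2+r^2\Pq(\tau_t>r^2)\le9\,\E[\tau_t\wedge r^2].
\]
Conversely, let $\sigma$ be the exit time of $B$ from $(-r,r)$. Then $\tau_t\wedge r^2\le\tau_t\wedge\sigma+r^2\mathbf 1\{M_t\ge r\}$, and $2\E[\tau_t\wedge\sigma]=\E B_{\tau_t\wedge\sigma}^2\le\E[M_t^2\wedge r^2]$. Hence
\begin{equation}\label{Mtau}
\tfrac23\,\E[\tau_t\wedge r^2]\le\E[M_t^2\wedge r^2]\le9\,\E[\tau_t\wedge r^2].
\end{equation}

For one starting spine these quantities depend on the fine structure of $F$. This dependence simplifies after summation over the starting spine. Suppose for the moment that $F$ is a fixed finite set. For every Borel function $f\ge0$,
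\begin{equation}\label{dual}
\sum_{x\in F}\E_x\int_0^\infty f(u,\Lambda_u)\,du=\int_{-\infty}^{\infty}dy\;\E_y\int_0^\infty f(u,\Lambda_u)\,d\Lambda_u .
\end{equation}
This is a case of the classical duality for additive functionals. To check it, take $f(u,\lambda)=e^{-su-a\lambda}$ with $s,a>0$, and let $G$ be the Green function of $s-\partial_x^2+a\mu$. The two sides are $\sum_x\int G(x,y)\,dy$ and $\sum_x\int G(y,x)\,dy$. They are finite and equal, because $G$ is symmetric. So the two measures on $[0,\infty)^2$ defined by Eq.~(\ref{dual}) have the same Laplace transform and coincide.

Put $\theta=1/\psi(1/t)$. Markov's inequality, applied to $e^{-S(\lambda)/t}$ and to $1-e^{-S(\lambda)/t}$, yields
\begin{equation}\label{Sbounds}
\Pq(S(\lambda)\le t)\le e^{1-\lambda/\theta},\qquad
\Pq(S(\lambda)\ge t/2)\le 3\lambda/\theta .
\end{equation}
Now $\E_x[\tau_t\wedge r^2]=\int_0^{r^2}\Pq_x(u+S(\Lambda_u)<t)\,du$, so for $r^2\le t$
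\[
\frac12\,\E_x\int_0^{r^2/2}\mathbf 1\{\Lambda_u\le\theta/6\}\,du\le\E_x[\tau_t\wedge r^2]\le e\,\E_x\int_0^{r^2}e^{-\Lambda_u/\theta}du .
\]
Summing over $x$, applying Eq.~(\ref{dual}) and performing the integration over $d\Lambda_u$, one obtains
\begin{equation}\label{sandwich}
\frac12\int dy\,\E_y\Big[\Lambda_{r^2/2}\wedge\frac\theta6\Big]\le\sum_{x\in F}\E_x[\tau_t\wedge r^2]\le e\int dy\,\E_y[\Lambda_{r^2}\wedge\theta].
\end{equation}

Both integrals can be estimated by counting boxes. Divide the line into half-open boxes $I$ of length $r$. Let $n_I$ be the number of spines in $I$, and let $\Lambda^I$ be their contribution to $\Lambda$. We have $\Lambda\wedge\theta\le\sum_I(\Lambda^I\wedge\theta)$ and
\[
\int dy\,\E_y\Lambda^I_{r^2}=n_Ir^2,\qquad
\int dy\,\Pq_y(B\text{ visits }I\text{ by time }r^2)=r+\frac{4r}{\sqrt\pi}\le4r .
\]
So the integral on the right of Eq.~(\ref{sandwich}) is at most $\sum_I(n_Ir^2\wedge4r\theta)$. For the integral on the left, Brownian scaling gives a numerical constant $c_0>0$ such that $\Pq_y(\Lambda^x_{r^2/2}\ge r)\ge c_0$ whenever $|x-y|\le r$. If $y$ lies in an occupied box $I$, concavity of the minimum gives
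\[
\E_y\Big[\Lambda_{r^2/2}\wedge\frac\theta6\Big]\ge\frac1{n_I}\sum_{x\in F\cap I}\E_y\Big[n_I\Lambda^x_{r^2/2}\wedge\frac\theta6\Big]\ge c_0\Big(n_Ir\wedge\frac\theta6\Big).
\]
Integrating over $y$, we find for every position of the grid
\begin{equation}\label{finiteF}
\sum_{x\in F}\E_x[\tau_t\wedge r^2]\asymp\sum_I(n_Ir^2\wedge r\theta)=\sum_{x\in F}\Big(r^2\wedge\frac{r\theta}{n_{I(x)}}\Big),
\end{equation}
where $I(x)$ is the box containing $x$.

We now return to the infinite dendrite. Shift the grid uniformly at random, include the shift in $\av{\cdot}$, and let $N(r)\ge1$ be the number of spines in the box containing $x_0$. Apply Eq.~(\ref{finiteF}) to $\{x_1,\dots,x_m\}$, average, and divide by $m$. By stationarity, the $j$th term on either side is the corresponding average for the set $\{x_{1-j},\dots,x_{m-j}\}$ seen from $x_0$. It is bounded by $r^2$. It converges to its value for the whole of $F$ when $j$ and $m-j$ tend to infinity, since the two motions agree until $B$ reaches an omitted spine. Letting $m\to\infty$ and using Eq.~(\ref{Mtau}), we reach the first result. \emph{For every stationary sequence of gaps, every $\psi$, and all $0<r\le\sqrt t$,}
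\begin{equation}\label{box}
\av{M_t^2\wedge r^2}\asymp\av{\tau_t\wedge r^2}\asymp\av{\frac{r^2}{1+rN(r)\psi(1/t)}} .
\end{equation}
\emph{In particular, by Eq.~(\ref{wald}),}
\begin{equation}\label{boxmsd}
\av{X_t^2}\asymp\av{\frac{t}{1+\sqrt t\,N(\sqrt t)\,\psi(1/t)}} .
\end{equation}
\emph{The constants are numerical: they do not depend on the gaps, on $\psi$, on $r$ or on $t$.}

Note that the boxes in Eq.~(\ref{boxmsd}) have the size $\sqrt t$ of free diffusion, even when almost all particles remain much closer to their starting point.

\section{Model II: L\'evy tails on a fractal comb}

We say that the spines have dimension $\nu\in(0,1)$ if, for some $C_0$ and all $r\ge1$,
\begin{equation}\label{dim}
\av{N(r)}\le C_0r^{\nu},\qquad\av{1/N(r)}\le C_0r^{-\nu}.
\end{equation}
Since $\av{N}\av{1/N}\ge1$, both bounds are then of the correct order. The first one expresses the mass dimension. The second expresses the box dimension, because $\av{1/N(r)}$ is the number of occupied boxes per spine (compare Ref.~\cite{BHK}). Both meanings of $\nu$ are used in Ref.~\cite{MI}. In a finite set, the number of occupied boxes exceeds by one the number of gaps cut by the grid, and a gap $g$ is cut with probability $(g\wedge r)/r$. The limit $m\to\infty$ used above therefore gives
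\begin{equation}\label{gaps}
\av{1/N(r)}=\av{g_0\wedge r}/r .
\end{equation}

Two examples will be used. The first has independent gaps with $\Prob(g_0>r)\asymp r^{-\nu}$. The box bound follows from Eq.~(\ref{gaps}). The mass bound holds because the first gap longer than $r$ on either side occurs after $1/\Prob(g_0>r)$ steps on average. The second example is the Cantor comb, with spines at the integers whose ternary digits are $0$ or $2$. Seen from a uniformly chosen spine, in the limit of infinitely many generations, it has gaps $g_j=1+3^{v(j+\omega)}$. Here $v$ is the $2$-adic valuation and $\omega$ is a uniform $2$-adic integer. One has $\Prob(g_0=1+3^i)=2^{-i-1}$ and $N(3^i)\le2^i$, so Eq.~(\ref{dim}) holds with $\nu=\ln2/\ln3$.

The last expression in Eq.~(\ref{box}) is convex in $N(r)$. By Jensen's inequality and the mass bound, it is at least $r^2/(1+C_0r^{1+\nu}/\theta)$. By the box bound, it is at most $r^2\wedge C_0\theta r^{1-\nu}$. \emph{For spines of dimension $\nu$, every $\psi$, and $1\le r\le\sqrt t$, we thus have}
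\begin{equation}\label{fractal}
\av{M_t^2\wedge r^2}\asymp r^2\wedge\frac{r^{1-\nu}}{\psi(1/t)},\qquad
\av{X_t^2}\asymp t\wedge\frac{t^{(1-\nu)/2}}{\psi(1/t)},
\end{equation}
\emph{with constants depending only on $C_0$.} Substitution of the kinetics (\ref{power}) yields, for $t\ge1$,
\begin{equation}\label{MIlaw}
\av{X_t^2}\asymp t\wedge\kappa^{-1}t^{\frac{3-\gamma-\nu}{2}} .
\end{equation}
So the exponent of Ref.~\cite{MI} is exact for $\gamma+\nu\ge1$. The mass dimension alone makes it a lower bound, and the box dimension alone makes it an upper bound. For $\gamma+\nu<1$ the exponent exceeds $1$. It then describes only the interval $1\le t\le\kappa^{2/(1-\gamma-\nu)}$, which is present for $\kappa>1$, and the MSD is of order $t$ afterwards.

For ordinary fingers of length $L\ge1$ one has $\psi(1/t)\asymp t^{-1/2}\wedge(L/t)$. Eq.~(\ref{fractal}) gives, with constants independent of $L$,
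\begin{equation}\label{finite}
\av{X_t^2}\asymp
\begin{cases}
t^{1-\nu/2}, & 1\le t\le L^2,\\
t^{(3-\nu)/2}/L, & L^2\le t\le L^{2/(1-\nu)},\\
t, & t\ge L^{2/(1-\nu)}.
\end{cases}
\end{equation}
These are the three regimes seen in the lattice simulations of Ref.~\cite{PP}. For the Cantor comb the first two exponents are $0.6845$ and $1.1845$, and the reported values are $0.68$ and $1.18$. The superdiffusive regime ends at a time of order $L^{5.42}$, about $10^9$ for $L=50$. This is consistent with the reported duration of more than $10^8$ steps.

In the rest of this section we assume Eqs.~(\ref{power}) and (\ref{dim}) with $\gamma+\nu>1$, and we take $t$ large. Constants may now depend on $\gamma,\nu,\kappa$ and $C_0$. The length
\begin{equation}\label{xi}
\xi=t^{\alpha/(1+\nu)}
\end{equation}
is then smaller than $\sqrt t$ by a power of $t$. By Eq.~(\ref{fractal}), the function $H(r)=\av{M_t^2\wedge r^2}$ is of order $t^\alpha r^{1-\nu}$ for $\xi\le r\le\sqrt t$. This determines the tail of the distribution.

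For $r\le\sqrt t$ we use $\Prob(M_t\ge r)\le H(r)/r^2$. To reach a distance $r>\sqrt t$, the particle must first reach $\sqrt t$, and $B$ must then move by $r-\sqrt t$ within a time $t$. By the strong Markov property, the second step has conditional probability at most $2e^{-(r-\sqrt t)^2/4t}$. Together these bounds give
\begin{equation}\label{upper}
\Prob(M_t\ge r)\le Ct^\alpha r^{-1-\nu}e^{-r^2/8t},\qquad r\ge\xi .
\end{equation}
In the other direction, for $b>1$ and $\xi\le r\le\sqrt t/b$,
\[
b^2r^2\Prob(M_t>r)\ge H(br)-H(r)\ge(cb^{1-\nu}-C)\,t^\alpha r^{1-\nu}.
\]
Since $\nu<1$, a large fixed $b$ gives $\Prob(M_t>r)\ge c't^\alpha r^{-1-\nu}$. To pass from $M_t$ to $X_t$, we use Doob's inequality $2r\Prob(M_t\ge2r)\le\av{|X_t|\mathbf 1\{M_t\ge2r\}}$. Together with Eq.~(\ref{upper}), it implies for any $b'>1$ that
\[
r\Prob(M_t\ge2r)\le\av{|X_t|\mathbf 1\{|X_t|>r\}}\le b'r\Prob(|X_t|>r)+Ct^\alpha(b'r)^{-\nu}.
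\]
For $\xi\le r\le\sqrt t/2b$ and a large fixed $b'$, the last term is at most half of the left-hand side. \emph{We conclude that}
\begin{equation}\label{tail}
\Prob(|X_t|>r)\asymp\frac{t^{1-\gamma/2}}{r^{1+\nu}},\qquad\xi\le r\le c\sqrt t .
\end{equation}
Integration of Eqs.~(\ref{upper}) and (\ref{tail}) against $qr^{q-1}dr$ now gives all positive moments, since the range $r<\xi$ contributes at most $\xi^q$. \emph{With constants depending also on $q$,}
\begin{equation}\label{moments}
\av{|X_t|^q}\asymp
\begin{cases}
t^{q\alpha/(1+\nu)}, & 0<q<1+\nu,\\
t^\alpha\ln t, & q=1+\nu,\\
t^{\alpha+(q-1-\nu)/2}, & q>1+\nu.
\end{cases}
\end{equation}

The averaged distribution therefore does have a L\'evy tail, as proposed in Ref.~\cite{MI}. However, its index is $1+\nu$ and it is cut off at $\sqrt t$, while the proposed index is $\beta=(3+\nu)/2$ with a cutoff at $t$. The two differences cancel in the second moment, because
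\[
t^\alpha\,(\sqrt t)^{2-(1+\nu)}=t^\alpha\,t^{2-(3+\nu)/2}.
\]
They cancel in no other moment. For $q>\beta$ the truncated flight has the exponent $\alpha+q-\beta$, which differs from Eq.~(\ref{moments}) by $q/2-1$. For $q\le\beta$ it has the exponent $q\alpha/\beta$, while the exponent in Eq.~(\ref{moments}) is at least $q\alpha/(1+\nu)>q\alpha/\beta$.

The average over the starting spine cannot be removed either. \emph{Under the same assumptions, for almost every sequence of gaps,}
\begin{equation}\label{single}
\lim_{t\to\infty}\frac{\ln\E X_t^2}{\ln t}=\frac{2-\gamma}{1+\nu}<\frac{3-\gamma-\nu}{2},
\end{equation}
\emph{and $\Pq(M_t\ge\xi t^{\varepsilon})$ decays faster than any power of $t$ for every $\varepsilon>0$} (see derivation in Appendix A). The difference between the two exponents is $(1-\nu)(\gamma+\nu-1)/(2+2\nu)$. On the Cantor comb with $\gamma=1$, a typical starting spine gives $0.613$, while the average gives $0.685$.

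It remains to ask whether Eq.~(\ref{MIlaw}) can be sharpened to a law with a generalized diffusion coefficient, as written in Ref.~\cite{MI}. \emph{For independent gaps with $\Prob(g_0>r)\sim Ar^{-\nu}$, $A>0$, and $\gamma+\nu>1$,}
\begin{equation}\label{K}
\lim_{t\to\infty}\frac{\av{X_t^2}}{t^{(3-\gamma-\nu)/2}}=\frac{8A\,(1-2^{1+\nu})\,\Gamma(1-\nu)\,\zeta(-\nu)}{\kappa\,\Gamma\big(\frac{5-\gamma-\nu}{2}\big)},
\end{equation}
\emph{where $\zeta$ is the Riemann zeta function. For the Cantor comb with $\gamma+\nu>1$ this limit does not exist} (see derivation in Appendix B). So condition (\ref{dim}) fixes the order of the MSD but does not guarantee a coefficient.

\section{Discussion}

The most general description put forward in Ref.~\cite{MI} is the FFPE
\begin{equation}\label{FFPE}
\frac{\partial^\alpha P}{\partial t^\alpha}=D\frac{\partial^\beta P}{\partial|x|^\beta},
\end{equation}
where $\alpha=1-\gamma/2$ comes from the kinetics of the spines and $\beta<2$ from their arrangement. The Fourier transform of its propagator is the Mittag-Leffler function $\mathcal E_\alpha(-D|k|^\beta t^\alpha)$. For $\gamma+\nu>1$, Eqs.~(\ref{xi}) and (\ref{tail}) show that the choice $\beta=1+\nu$ reproduces both the width and the tail up to constants. One might hope that this correction, or a better arrangement of the spines, makes the equation asymptotically exact. This is impossible. \emph{For the kinetics (\ref{power}), any stationary sequence of gaps, any $0<\beta<2$ and any $D>0$, the relation}
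\begin{equation}\label{nogo}
\lim_{t\to\infty}\av{\exp\big(ikX_t/t^{\alpha/\beta}\big)}=\mathcal E_\alpha(-D|k|^\beta)\quad\text{for all }k
\end{equation}
\emph{is false} (see Appendix C). The reason is that reversibility would force the same limit from a typical individual spine, and continuity of the paths would then force an exponential tail.

For spines of dimension $\nu$ with $\gamma+\nu>1$, it does not help to use another order $\alpha'\in(0,1]$ for the time derivative, or to allow $\beta=2$. By Eqs.~(\ref{upper}) and (\ref{tail}), $X_t/\xi$ is tight and does not tend to zero. Convergence of $X_t/t^{\alpha'/\beta}$ to the propagator would therefore require $\alpha'/\beta=\alpha/(1+\nu)$. The limit would have a tail of index $1+\nu$. Hence $\beta=1+\nu$ and $\alpha'=\alpha$, which is the excluded case.

The analysis also separates the role of the density of spines from that of their dimension. If the mean gap is finite, then $N(r)\le r+1$ and $\av{1/N(r)}\le\av{g_0}/r$. The derivation of Eq.~(\ref{MIlaw}) applies with $\nu=1$ and gives the exponent $1-\gamma/2$ at every density. For fixed kinetics (\ref{power}), the arrangement can change the long-time exponent only when the mean gap is infinite.

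We conclude with the scope of these results. They concern identical spines with point-like necks, and we have not treated spines of random, frozen sizes. Within this model, the exponent of Ref.~\cite{MI} describes an experiment in which the MSD is averaged over the release site. When $\gamma+\nu>1$, that average is dominated by rare spines, and repeated release at one typical spine measures the smaller exponent of Eq.~(\ref{single}).

\section*{Appendix A. Derivation of Eq.~(\ref{single})}

Let $n(r)$ be the number of spines in $(0,r]$. Each of them shares a box of length $2r$ with $x_0$ with probability at least $1/2$, so $\av{n(r)}\le2\av{N(2r)}\le Cr^\nu$. By Eq.~(\ref{gaps}), $\Prob(x_j>r)\le j\av{g_0\wedge r}/r\le C_0jr^{-\nu}$. Therefore, for small $\varepsilon>0$, the events $n(r)>r^{\nu+\varepsilon}$ and $n(r)<r^{\nu-\varepsilon}$ both have probability $O(r^{-\varepsilon})$. The Borel--Cantelli lemma along $r=2^i$ and monotonicity give, almost surely,
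\begin{equation}\label{count}
n(r)=r^{\nu+o(1)} .
\end{equation}
The same holds on the negative half-line. Fix such a dendrite and a small $\varepsilon>0$, and recall that $\xi^{1+\nu}=t^\alpha=\kappa\theta$.

For the lower bound, Eq.~(\ref{count}) gives
\[
\E\Lambda_u=\sum_j\int_0^u\frac{e^{-x_j^2/4v}}{\sqrt{4\pi v}}\,dv\le\sqrt u\sum_je^{-x_j^2/4u}\le u^{(1+\nu)/2+o(1)} .
\]
Take $u=\xi^2t^{-\varepsilon}$. Then $u\le t/2$ for large $t$, and $\E\Lambda_u=o(\theta)$. By Eq.~(\ref{Sbounds}), $\Pq(\tau_t>u)\ge1-3\E\Lambda_u/\theta\to1$. Hence $\E X_t^2\ge\xi^2t^{-\varepsilon}$ for large $t$.

For the upper bound, let $R=\xi t^{2\varepsilon}$ and let $\sigma$ be the time at which $B$ hits $R$. Put $h(y)=\E_ye^{-\Lambda_\sigma/\theta}$ for $y\le R$. On the event $\sigma\le\tau_t$ one has $S(\Lambda_\sigma)\le t$ almost surely, because $S$ does not jump at the independent point $\Lambda_\sigma$. So Eq.~(\ref{Sbounds}) gives $\Pq(\sigma\le\tau_t)\le e\,h(0)$. The function $h$ is nonnegative and nondecreasing, with $h(R)=1$. It is linear on each gap, and its slope increases by $h(x_j)/\theta$ at $x_j$.

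Fix an integer $m$ and set $R_i=\xi t^{\varepsilon+i\varepsilon/2m}$ for $0\le i\le2m$. The spines in $(R_i,R_{i+1}]$ create a slope that persists up to $R_{i+2}$, so
\[
h(R_{i+2})\ge(R_{i+2}-R_{i+1})\,\frac{n(R_{i+1})-n(R_i)}{\theta}\,h(R_i).
\]
By Eq.~(\ref{count}), the factor multiplying $h(R_i)$ is at least $t^{(1+\nu)\varepsilon-o(1)}$, which exceeds $t^\varepsilon$ for large $t$. Iterating $m$ times gives $h(0)\le t^{-m\varepsilon}$. The negative side is treated in the same way. Thus $\Pq(M_t\ge R)\le2e\,t^{-m\varepsilon}$ for every $m$ and all sufficiently large $t$. Since $\tau_t\le t$, we have $\E M_t^4\le Ct^2$, and the Cauchy--Schwarz inequality gives $\E X_t^2\le R^2+o(1)$. Letting $\varepsilon\to0$ yields Eq.~(\ref{single}).

\section*{Appendix B. Derivation of Eq.~(\ref{K})}

Let $U(y)=\E_y\tau_T=\E_y\int_0^\infty e^{-su-\psi(s)\Lambda_u}du$. It solves $sU-U''+\psi\mu U=1$, and by Eq.~(\ref{wald})
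\[
\int_0^\infty e^{-st}\,d\av{X_t^2}=2\av{U(0)}.
\]
The function $w=1-sU$ takes values in $[0,1]$. It satisfies $w''=sw$ on each gap, and $w'(0-)-w'(0+)=s\psi U(0)$. The derivatives are bounded, and stationarity gives $\av{w'(0-)}=\av{w'(x_1-)}$. Solving for $w$ on $(0,x_1)$, we obtain the exact relation
\begin{equation}\label{exact}
\psi(s)\sqrt s\,\av{U(0)}=\av{[w(0)+w(x_1)]\tanh(\sqrt s\,g_0/2)} .
\end{equation}

We show that $w$ can be replaced by $1$ as $s\to0$. For every $\delta>0$,
\[
1-w(0)\le\delta+\E\exp(-\psi(s)\Lambda_{\delta/s}).
\]
Put $r=\eta\sqrt{\delta/s}$, and consider the event that $\Lambda^y_{\delta/s}\ge r$ for all $|y|\le r$. By scaling, its probability depends only on $\eta$. It tends to $1$ as $\eta\to0$, because local time is continuous and is positive at the starting point. On this event $\psi(s)\Lambda_{\delta/s}\ge\kappa s^\alpha r^{1+\nu+o(1)}$, which diverges as $s\to0$ because $\alpha<(1+\nu)/2$. Hence $w(0)\to1$.

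For the Cantor comb this convergence is uniform over the spines, since every spine has at least $2^i$ spines within distance $3^i$. For independent gaps, note that removing spines decreases $w$. Keeping only the spines with $j\le0$ gives a lower bound for $w(0)$, and keeping only those with $j\ge1$ gives one for $w(x_1)$. These bounds are independent of $g_0$. They tend to $1$ almost surely by the same argument, because Eq.~(\ref{count}) holds on each side. In both examples, therefore,
\begin{equation}\label{LT}
\int_0^\infty e^{-st}\,d\av{X_t^2}\sim\frac{4}{\kappa s^{\alpha+1/2}}\av{\tanh(\sqrt s\,g_0/2)},\qquad s\to0 .
\end{equation}

We shall use the standard Mellin transform
\[
I(z)=\int_0^\infty\frac{y^{-z}\,dy}{\cosh^2y}=2^{1+z}(1-2^{1+z})\Gamma(1-z)\zeta(-z),\qquad0<\operatorname{Re}z<1 .
\]
For independent gaps, dominated convergence gives
\[
\av{\tanh(\sqrt s\,g_0/2)}=\int_0^\infty\frac{\Prob(g_0>2y/\sqrt s)}{\cosh^2y}\,dy\sim A\,(\sqrt s/2)^{\nu}I(\nu).
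\]
By Karamata's theorem \cite{Feller}, a nondecreasing function is asymptotic to $Kt^\rho$ if and only if its Laplace--Stieltjes transform is asymptotic to $K\Gamma(1+\rho)s^{-\rho}$. Taking $\rho=(3-\gamma-\nu)/2$ gives Eq.~(\ref{K}).

For the Cantor comb, as $y\to0$,
\[
y^{-\nu}\av{\tanh(yg_0)}=\frac12\sum_{j\in\mathbb Z}(3^jy)^{-\nu}\tanh(3^jy)+O(y^{1-\nu}).
\]
The sum is periodic in $\ln y$, as is familiar for lattice fractal strings \cite{LF}. Its first Fourier coefficient is a nonzero multiple of $\int_0^\infty y^{-z-1}\tanh y\,dy=I(z)/z$ at $z=\nu+2\pi i/\ln3$. None of the factors of $I(z)$ vanishes for $0<\operatorname{Re}z<1$, so the sum is not constant. By Eq.~(\ref{LT}) and Karamata's theorem, the limit in Eq.~(\ref{K}) does not exist.

\section*{Appendix C. Impossibility of Eq.~(\ref{nogo})}

Suppose that Eq.~(\ref{nogo}) holds. The limit law has infinite variance, so Eq.~(\ref{wald}) and Fatou's lemma force $\alpha/\beta<1/2$. Then $X_t/\sqrt t\to0$ in probability. Its fourth moment is bounded, so $\av{\tau_t}=o(t)$, and hence $s\av{\tau_T}\to0$ as $s\to0$. The last quantity is the probability that the killing at the rate $s\,du+\psi(s)\,d\Lambda_u$ is caused by the first term.

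Let $Z_a\in F$ be the position at which $B$ is killed at the rate $a\,d\Lambda_u$ alone. For $a=\psi(s)$, the positions $Z_a$ and $X_T$ can thus be coupled to agree with probability tending to $1$. Put $R_a=(D\kappa/a)^{1/\beta}$. Averaging Eq.~(\ref{nogo}) over $T$ and using $\int_0^\infty e^{-v}\mathcal E_\alpha(-zv^\alpha)\,dv=1/(1+z)$, we get
\begin{equation}\label{linnik}
\av{e^{ikZ_a/R_a}}\to\frac1{1+|k|^\beta},\qquad a\to0 .
\end{equation}
The limit is the law of a variable $W$, equal to a symmetric $\beta$-stable variable times the power $1/\beta$ of an independent exponential variable. It has a continuous distribution function, charges every interval, and has infinite variance.

We first show that the same limit holds without averaging over the gaps. When $B$ is observed with $\Lambda$ as its clock, it is a Markov chain on $F$ that crosses the $j$th gap at rate $1/g_j$ in either direction. The point $Z_a$ is the position of this chain at an exponential time of rate $a$. Therefore $Q_a(x,y)=\Pq_x(Z_a=y)$ is a symmetric stochastic matrix, and the resolvent identity reads
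\[
Q_aQ_b=\frac{bQ_a-aQ_b}{b-a}.
\]
Stationarity of the gaps gives
\begin{equation}\label{mtp}
\Big\langle\sum_{y\in F}\Phi(0,y)\Big\rangle=\Big\langle\sum_{y\in F}\Phi(y,0)\Big\rangle
\end{equation}
for any $\Phi$ that is absolutely summable in the mean and is unchanged when both arguments are translated together with $F$.

Fix $k$ and $c>1$, and let $f_b(x)=\E_xe^{ik(Z_b-x)/R_a}$. Apply Eq.~(\ref{mtp}) to $\Phi(x,y)=Q_a(x,y)e^{-ik(y-x)/R_a}f_{ca}(x)$. The symmetry of $Q_a$, the resolvent identity and Eq.~(\ref{linnik}) give
\begin{align*}
\av{\overline{f_a(0)}f_{ca}(0)}&=\Big\langle\sum_{z\in F}(Q_aQ_{ca})(0,z)e^{ikz/R_a}\Big\rangle\\
&=\frac{c\av{f_a(0)}-\av{f_{ca}(0)}}{c-1}\to\frac{c}{(1+|k|^\beta)(c+|k|^\beta)} .
\end{align*}
Exponential times of rates $a$ and $ca$ can be coupled to agree with probability $1/c$, so $|f_a(0)-f_{ca}(0)|\le2(1-1/c)$. Letting $c\downarrow1$ shows that $\av{|f_a(0)|^2}\to(1+|k|^\beta)^{-2}$. Together with Eq.~(\ref{linnik}), this means that $f_a(0)\to(1+|k|^\beta)^{-1}$ in mean square, for every $k$.

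By Fourier inversion, $\E\varphi(Z_a/R_a)$ converges in the mean to the expectation of $\varphi(W)$ for every smooth $\varphi$ of compact support. Let $V(y)$ be the probability that $W>y$, and put
\[
\Delta_a(x)=\sup_y\big|\Pq_x(Z_a-x>yR_a)-V(y)\big| .
\]
Since $V$ is continuous, it follows that $\av{\Delta_a(0)}\to0$. Eq.~(\ref{mtp}) with $\Phi(x,y)=Q_a(x,y)\Delta_a(y)$ gives $\av{\Delta_a(Z_a)}=\av{\Delta_a(0)}$. On the other hand, $\Prob(R_a\le Z_a\le2R_a)$ has a positive limit. For each small $a$ we can therefore choose a dendrite and a spine $x\in[R_a,2R_a]$ so that $\Delta_a(0)$ and $\Delta_a(x)$ both tend to zero with $a$.

A path from $0$ that is killed beyond $x$ must first visit $x$. Let $h_a$ be the probability that it does so before being killed. The strong Markov property gives
\[
\Pq_0(Z_a>x+yR_a)=h_a\,\Pq_x(Z_a-x>yR_a),\qquad y\ge0 .
\]
Along a subsequence, $x/R_a\to d\in[1,2]$ and $h_a\to h\in[0,1]$. Hence
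\[
V(d+y)=hV(y)\qquad\text{for all }y\ge0 .
\]
Since $V(0)=1/2$ and $V(\infty)=0$, we have $h<1$, so $V$ decays exponentially. The symmetric variable $W$ then has finite variance, which is a contradiction.

\end{document}
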